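# Finding a Stationary Point over Hybrid Data Costs as Much as Pooling the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning over hybrid data, the features of one sample are held by different agents. Variable tracking methods, such as the MUST algorithm of Ge and Chang, exchange the first-layer outputs of all samples in every round and use local updates to reduce the number of rounds. We ask whether any method can guarantee an accurate stationary point with less total communication than sending the raw data. We show that none can. Consider $S$ samples, each an $M\times J$ matrix with at most $\nu$ nonzero entries per row, and smooth non-convex losses. At inverse polynomial accuracy $\epsilon$, the randomized communication complexity for two agents is $\Theta(SM\nu\log(1/\epsilon))$ bits whenever $\nu$ is large and $\nu\log\nu$ is small compared with $J$ and $SM$. For dense data with $SM\ge J$ this gives $\Omega(SMJ)$ bits, and pooling is optimal up to a factor $\log J$. The lower bound allows unlimited rounds and local computation. The same instances, partitioned by samples, can be solved exactly with $O(J\log J)$ bits.

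## 1 Introduction

Data about one individual are often recorded by several organizations, none of which has a complete record. Distributed learning aims to fit a model to such records without collecting them in one place. For a network of $N$ agents, Ge and Chang [1, Sec. 5] formulate this task as

$$
\min_{x\in\mathbb R^J,\ \theta\in\mathbb R^K}F(x,\theta)\triangleq\frac1S\sum_{i=1}^S f_i(B_ix,\theta),\qquad B_i=\sum_{n=1}^N B_{n,i}\in\mathbb R^{M\times J}. \tag{1}
$$

Agent $n$ knows only its part $B_{n,i}$ of sample $i$. The vector $x$ parametrizes a linear first layer, and $\theta$ parametrizes the rest of the model. The goal is an *$\epsilon$-stationary point*, meaning $\|\nabla F(x,\theta)\|\le\epsilon$.

We have dropped a factor $1/N$ from the objective of [1], and we let the loss depend on $i$ to account for a public label. Section 5 treats a common loss, as written in [1].

### 1.1 Literature Review

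Algorithms for feature-partitioned and hybrid data use model matching [2], dynamic consensus [3], local updates [1, 4], or compression [5]. Their analyses bound a convergence rate. They do not decide whether the total traffic can be kept below the size of the data.

Known lower bounds do not decide this either. The round bounds of [6] concern convex problems and a restricted class of algorithms. Bit complexity has been studied for convex problems partitioned by samples [7, 8]. Closest in data model is the work of Li, Lin and Woodruff [9] on regression with an additively shared matrix. For two parties and an $S\times J$ matrix, their lower bounds reach order $S+J^2$, far below $SJ$ when $S\gg J\gg1$. The non-convex bound of [10] concerns global minimization.

Closest in technique are the communication lower bounds for local search [11] and for equilibria of potential games [12]. Both hide a descending path in the input. The bound of [11] is the square root of the input length. Aldous's algorithm [13] explains this loss: sample points at random and descend from the best one, thereby skipping most of the path. Nearly linear bounds are known for general Nash equilibria [14], where there is no potential to guide such a shortcut.

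**Table 1: Comparison of two-party lower bounds ($M=1$)**

| Work | Task | Input | Algorithms | Lower bound |
|---|---|---|---|---|
| [6] | convex minimization | split features | restricted | rounds only |
| [9] | regression | additive shares | all | up to $\Omega(S+J^2)$ bits |
| [11] | discrete local optimum | tables of length $n$ | all | $\Omega(\sqrt n)$ bits |
| This paper | stationary point of (1) | split features, $S\ge J$ | all | $\Omega\big(SJ\log(1/\epsilon)/\log J\big)$ bits |

### 1.2 Contribution

We prove that finding an accurate stationary point of (1) can require, up to a constant factor, as many bits as the data set contains. To our knowledge, this is the first lower bound of that kind for stationary points. We also show that the hard instances become cheap when every sample is kept whole. Their cost is then independent of $S$, $M$ and $\epsilon$.

The proof stores a path so that Aldous's shortcut fails. Each link is secret-shared among logarithmically many features, and reading one share requires a search through many samples. We then show that a sum of smooth per-sample losses can read these shares without creating other stationary points.

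Several ingredients come from earlier work. Valleys along hidden paths appear in [15, 16]. Storing a function as sums of reused table entries is the idea of Bloomier filters [17] and of Razborov's hardness condensation [18]. We pass from queries to communication by the lifting theorem of [19], which is the only non-elementary result used without proof.

**Synopsis:** Section 2 gives the model. Section 3 states the main result, and Section 4 proves it. Section 5 extends it to a common loss, and Section 6 concludes. The lemmas are proved in the appendices.

**Notation:** $[n]=\{1,\dots,n\}$, logarithms are to base 2, and $\|\cdot\|$ is the Euclidean or operator norm. A map is *$L$-tame* if it is $C^2$ and its first and second derivatives have norm at most $L$ everywhere. We use the functions

$$
\rho(a)=\sqrt{1+a^2}-1,\qquad \chi(v)=\big(\max\{0,\,1-64\|v\|^2\}\big)^3,
$$

where $v$ may have any dimension. Both are $O(1)$-tame. Note that $\chi(0)=1$, $\nabla\chi(0)=0$, and $\chi(v)=0$ for $\|v\|\ge1/8$.

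## 2 Network Model and Assumptions

### 2.1 Network Model

**Assumption 1.** The agents form a connected graph. Each entry of each $B_i$ is held by exactly one agent, according to a public assignment.

A *sample partition* gives all entries of each sample to one agent. To describe hybrid assignments, call the first $\lfloor J/2\rfloor$ columns of $B_i$ its first *patch*, and the remaining columns its second patch. A cut of the network *splits* the assignment if the two patches of every sample are held on opposite sides.

For example, the experiment in [1] gives the two patches of an image to agents $n$ and $21-n$. That assignment is split by the cut between agents $1,\dots,10$ and the rest.

A protocol may use shared randomness, any number of rounds, and unlimited local computation. Its cost is the worst-case number of bits sent. It *solves* a family of data sets if, on each member, a designated agent outputs an $\epsilon$-stationary point with probability at least $2/3$.

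### 2.2 Problem Assumptions

**Assumption 2.** The entries of every $B_i$ lie in $[-1,1]$, and each row has at most $\nu$ nonzero entries.

Dense data correspond to $\nu=J$.

**Assumption 3.** The losses are known to all agents. Each $f_i$ is nonnegative and $1$-tame, and $f_i(0,0)\le1$.

In particular, the losses are smooth and bounded below, as required in [1].

## 3 Communication Complexity of Learning over Hybrid Data

### 3.1 Review of Variable Tracking and Data Pooling

In MUST [1], each agent keeps an estimate of $(B_ix)_{i\in[S]}$ and performs $E$ local updates between exchanges. One round sends $O(SM+J+K)$ numbers over each link, roughly a $1/J$ fraction of a tall dense data set. The alternative is to send the data once.

**Proposition 1 (Pooling).** Under Assumptions 1–3, for $\epsilon\le1/2$, all agents can find an $\epsilon$-stationary point with $O(SM\nu\log(SMJ/\epsilon))$ bits on each link of a spanning tree.

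**Proof:** Put $L=MJ$ and $\eta=\epsilon^2/(10L)$. Broadcast each nonzero entry with its position, rounded toward zero to a multiple of $\eta$. The resulting objective $\hat F$ is $L$-smooth.

Every agent runs gradient descent on $\hat F$ from the origin, with stepsize $1/L$, until $\|\nabla\hat F\|\le\epsilon/2$. Each step lowers $\hat F$ by at least $\epsilon/4$ times the step's length, so the final point has norm at most $4/\epsilon$. At that point,

$$\|\nabla F-\nabla\hat F\|\le\eta\sqrt L\,(1+4\sqrt L/\epsilon)\le\epsilon/2.\qquad\blacksquare$$

### 3.2 Main Lower Bound

**Theorem 1.** There are absolute constants $C,c>0$ with the following property. Suppose that

$$
\nu\ge C,\qquad C\nu\log\nu\le\min\{J,SM\},\qquad 0<\epsilon\le(SMJ)^{-C}. \tag{2}
$$

Then there are a dimension $K\le C\log\nu$, losses satisfying Assumption 3, and a finite family $\mathcal B$ of data sets satisfying Assumption 2, such that under Assumption 1:

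**(a)** If a cut splits the assignment, every protocol that solves $\mathcal B$ sends at least $c\,SM\nu\log(1/\epsilon)$ bits across that cut.

**(b)** Under any sample partition, a deterministic protocol finds an exact stationary point for every member of $\mathcal B$ with $O(\nu\log^2\nu)$ bits per link.

The proof is in Section 4. Combining Theorem 1 with Proposition 1, and taking $\nu=\lfloor J/(C\log J)\rfloor$ in the dense case, gives the following.

**Corollary 1.** Let two agents hold one patch of each sample. Under (2), the worst-case communication complexity of finding an $\epsilon$-stationary point is

$$\Theta\big(SM\nu\log(1/\epsilon)\big).$$

For dense data with $J$ sufficiently large, $SM\ge J$ and $\epsilon\le(SMJ)^{-C}$, it lies between $\Omega(SMJ\log(1/\epsilon)/\log J)$ and $O(SMJ\log(1/\epsilon))$. In particular, it is $\Omega(SMJ)$.

**Remark 1 (Impact of local updates).** In the dense setting of Corollary 1, consider any method that, like MUST, sends $O(SM)$ numbers per round. If each number has $O(\log(1/\epsilon))$ bits, the method needs $\Omega(J/\log J)$ rounds for every choice of $E$. Shorter messages force proportionally more rounds.

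**Remark 2 (Finding versus checking).** A proposed point can be checked by exchanging $O(SM+J+K)$ numbers, namely the point, all $B_ix$, and one gradient. When $SM\approx J$, finding a stationary point is therefore almost quadratically more expensive than checking one.

**Remark 3 (Impact of accuracy).** For $S$ large relative to $M$ and $J$, the accuracy must decrease polynomially with $S$ in any such theorem. Indeed, stochastic gradient descent [20] inspects only $\mathrm{poly}(M,J,1/\epsilon)$ samples, however large $S$ is. Our exponent $C$ is large and has not been optimized.

## 4 Proof of Theorem 1

### 4.1 The Hidden List Problem

Let $m$ be a large prime and let $D$ be a positive multiple of $m$. Set

$$
P=m^4,\qquad k=\lfloor m/100\rfloor,\qquad r=8\lceil16\log m\rceil,\qquad \bar r=r+14.
$$

A *key* is an integer in $\{0,\dots,P-1\}$. We identify it with its four base-$m$ digits in $\mathbb F_m^4$.

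The input is a bit array $\zeta=(\zeta_{l,j,d})$, with $l\in[\bar r]$, $j\in[m]$ and $0\le d<D$. The $D$ bits with a given pair $(l,j)$ form a *slot*. If a slot contains exactly one 1, we call that position its *mark*. The *word* $w_{l,j}\in\{0,\dots,m-1\}$ is the mark modulo $m$.

Fix public address maps $\pi_1,\dots,\pi_r$ from keys to $[m]$. For a step $s\in[k]$ and a key $p$, put $\pi_l(s,p)=\pi_l(p)$ if $l\le r$, and $\pi_l(s,p)=s$ if $l>r$. The pair $(s,p)$ reads the vector

$$w(s,p)=\big(w_{l,\pi_l(s,p)}\big)_{l\in[\bar r]}.$$

A vector $w\in\{0,\dots,m-1\}^{\bar r}$ is decoded as

$$
\operatorname{dec}(w)=\sum_{l=1}^r w_lv_l+(w_{r+1},\dots,w_{r+14})\in\mathbb F_m^{14},\qquad v_l=(1,l,\dots,l^{13}).
$$

We say that $w$ *passes* if the last six coordinates of $\operatorname{dec}(w)$ vanish. The first eight coordinates then give two keys, $\operatorname{prev}(w)$ and $\operatorname{next}(w)$.

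The array $\zeta$ is *legal* if every slot has exactly one 1 and there are keys $p_0=p_1=0,p_2,\dots,p_{k+1}$ such that, for every $s\in[k]$:

- $w(s,p)$ passes if and only if $p=p_s$;
- the two keys decoded from $w(s,p_s)$ are $p_{s-1}$ and $p_{s+1}$.

These keys are determined by $\zeta$. The *hidden list problem* asks for $p_{k+1}$. On an illegal array, every answer is accepted.

### 4.2 Key Lemmas

The first lemma says that finding the end of the list requires reading a constant fraction of $\zeta$.

**Lemma 1 (Query Bound).** For every sufficiently large prime $m$, there are address maps such that the following holds for all $D$. Every randomized algorithm that solves the hidden list problem with error at most $1/2$ makes more than $Dkr/100$ bit queries in the worst case.

We fix these maps from now on. Let $\operatorname{IP}(\alpha,\beta)$ be the inner product modulo 2 of two $b$-bit strings. We also regard such strings as integers in $[0,2^b)$.

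**Lemma 2 (Lifting, Chattopadhyay et al. [19]).** There is an absolute constant $C_0$ such that the following holds for all sufficiently large $n$ and all $b\ge C_0\log n$. Consider any search problem on $\zeta\in\{0,1\}^n$. Give one party $\alpha_1,\dots,\alpha_n$ and the other $\beta_1,\dots,\beta_n$, where $\zeta_a=\operatorname{IP}(\alpha_a,\beta_a)$. If a public-coin protocol solves the problem with $Q$ bits and error at most $1/3$, then a randomized algorithm solves it with $O(Q/b+1)$ queries to $\zeta$ and error at most $1/2$.

Next we turn the list into a smooth function of $\xi=(t,y_0,y_1)\in\mathbb R^3$. Write $e(s)=s\bmod 2$. Let $I_s=[s-\frac58,s+\frac58]$ for $s<k$, and let $I_k=[k-\frac58,\infty)$. Define the cells

$$
\mathcal K_{s,p}=\{\xi:\ t\in I_s,\ |y_{e(s)}-p|\le1/8\}.
$$

Using products of one-dimensional cutoffs, choose $O(1)$-tame functions $\phi_{s,p},\bar\phi_{s,p}:\mathbb R^3\to[0,1]$ as follows, with distances measured in the maximum norm:

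- $\phi_{s,p}$ equals 1 on $\mathcal K_{s,p}$ and vanishes at distance at least $1/8$ from it;
- $\bar\phi_{s,p}$ equals 1 within distance $1/8$ of $\mathcal K_{s,p}$ and vanishes at distance at least $1/4$.

Distinct cells with the same parity $e(s)$ are at distance at least $3/4$, so their cutoffs have disjoint supports. For $e\in\{0,1\}$ and $l\in[\bar r]$, put

$$
\phi_e=\sum_{s:\,e(s)=e}\ \sum_p\phi_{s,p},\qquad
U_{e,l}(\xi)=\sum_{s:\,e(s)=e}\ \sum_p\phi_{s,p}(\xi)\,w_{l,\pi_l(s,p)}. \tag{3}
$$

Thus $U_{e(s)}(\xi)=w(s,p)$ on $\mathcal K_{s,p}$.

**Lemma 3 (Valley).** There is a nonnegative $m^{O(1)}$-tame function $G(\xi,u)$ on $\mathbb R^3\times\mathbb R^{2\bar r}$, independent of $\zeta$, with $G(0,0)=O(m)$. For every legal $\zeta$, the function $\Psi(\xi)=G(\xi,U(\xi))$ has these properties:

1. $\Psi$ attains its minimum.
2. If $\|\nabla\Psi(\xi)\|\le\delta_0\triangleq10^{-4}/P$, then $|y_{e(k+1)}-p_{k+1}|<1/8$.
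3. $\nabla_uG(\xi,U(\xi))=0$ for all $\xi$.

The last lemma replaces a substitution by a penalty.

**Lemma 4 (Penalty).** Let the function $A(v,u)$ and the map $V(v)$ be $L$-tame, with $L\ge1$. For $0<\delta\le1$, set $\Lambda=32L^3/\delta$ and

$$A_\Lambda(v,u)=A(v,u)+\Lambda\sum_j\rho\big(u_j-V_j(v)\big).$$

If $\|\nabla A_\Lambda(v,u)\|\le\delta/(4L)$, then the gradient of $v\mapsto A(v,V(v))$ has norm at most $\delta$ at $v$.

### 4.3 Proof of Theorem 1

**Parameters.** Choose a prime $m\in[\nu/4,\nu/2]$. For large $C$, condition (2) gives $8\bar rm\le\min\{J,SM\}$. Let $D$ be the largest multiple of $m$ with $8\bar rD\le SM$. Then $D\ge SM/(16\bar r)$, and hence

$$Dkr=\Omega(SM\nu). \tag{4}$$

The integer $b$ is chosen below. We write "poly" for $(2^bSM)^{O(1)}$ with an absolute exponent. Let $\theta=(\xi,u)$, so that $K=3+2\bar r=O(\log\nu)$.

**The data.** We use coordinates $x_{a,e,l,j}$, where $a\in\{1,2\}$, $e\in\{0,1\}$, $l\in[\bar r]$ and $j\in[m]$. Those with first index $a$ lie in patch $a$. All other columns of the data are zero. There are two kinds of rows.

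- For each used coordinate there is a *selector row*, equal to the corresponding unit vector.
- For each $(e,l,d)$ there is a *data row*. For every $j\in[m]$, it has the entry $2^{-b}\alpha_{e,l,j,d}$ at coordinate $(1,e,l,j)$ and the entry $4^{-b}\beta_{e,l,j,d}$ at coordinate $(2,e,l,j)$. Here $\alpha_{e,l,j,d}$ and $\beta_{e,l,j,d}$ are $b$-bit integers.

There are $4\bar rm+2\bar rD\le SM$ rows. Pad them with zero rows and group them into $S$ samples in a fixed way. Assumption 2 holds because $2m\le\nu$.

The family $\mathcal B$ consists of all such data sets for which some legal $\zeta$ satisfies

$$\operatorname{IP}(\alpha_{e,l,j,d},\beta_{e,l,j,d})=\zeta_{l,j,d}\qquad\text{for all }e,l,j,d.$$

**The first penalty.** Let $L_1=m^{O(1)}$ be a tameness bound for $G$ and $U$ that holds for all legal $\zeta$. Put $\Lambda_1=32L_1^3/\delta_0$ and $\delta_1=\delta_0/(4L_1)$, and define

$$
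G_1(\theta)=G(\xi,u)+\Lambda_1\sum_{e,l}\rho\big(u_{e,l}-U_{e,l}(\xi)\big).
$$

By Lemma 4,

$$\|\nabla G_1(\theta)\|\le\delta_1\quad\Longrightarrow\quad\|\nabla\Psi(\xi)\|\le\delta_0. \tag{5}$$

**The losses of the data rows.** We now express $G_1$ as a sum over rows. The function

$$\iota(z)=\sum_{0\le\alpha,\beta<2^b}\operatorname{IP}(\alpha,\beta)\,\chi(4^bz-2^b\alpha-\beta)$$

takes values in $[0,1]$ and is poly-tame. At $z=2^{-b}\alpha+4^{-b}\beta$, it equals $\operatorname{IP}(\alpha,\beta)$ and has derivative zero. Give data row $(e,l,d)$ the loss

$$
\ell_{e,l,d}(z,\theta)=\Lambda_1\,\iota(z)\Big[\rho\big(u_{e,l}-\phi_e(\xi)\,(d\bmod m)\big)-\rho(u_{e,l})\Big]. \tag{6}
$$

The bracket is at most $m$ in absolute value. Hence this loss is poly-bounded and poly-tame.

Write $z_{e,l,d}(x)$ for the product of that row with $x$, and set

$$
R(\theta)=G(\xi,u)+\Lambda_1\sum_{e,l}\rho(u_{e,l}),\qquad
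G_2(\theta,x)=R(\theta)+\sum_{e,l,d}\ell_{e,l,d}\big(z_{e,l,d}(x),\theta\big).
$$

Define a map $X$, which does not depend on the data, by

$$
X_{a,e,l,j}(\xi)=\sum_{s:\,e(s)=e}\ \sum_p\bar\phi_{s,p}(\xi)\,\mathbf 1\{j=\pi_l(s,p)\}.
$$

We claim that

$$
G_2(\theta,X(\xi))=G_1(\theta),\qquad\nabla_xG_2(\theta,X(\xi))=0. \tag{7}
$$

To verify this, fix $e$ and $l$. If $\phi_e(\xi)=0$, then all brackets in (6) vanish and $U_{e,l}(\xi)=0$, as required.

Otherwise, $\phi_{s,p}(\xi)>0$ for exactly one pair $(s,p)$ with $e(s)=e$, and $\bar\phi_{s,p}(\xi)=1$. Thus $X$ selects $j=\pi_l(s,p)$ in both patches. It follows that $\iota(z_{e,l,d})=\zeta_{l,j,d}$ and $\iota'(z_{e,l,d})=0$. Only the mark of slot $(l,j)$ contributes to the sum over $d$, and its contribution is $\Lambda_1[\rho(u_{e,l}-U_{e,l}(\xi))-\rho(u_{e,l})]$. This proves (7).

**The losses of the selector rows.** Let $L_2=\mathrm{poly}$ be a tameness bound for $G_2$ and $X$ that holds throughout $\mathcal B$. Put $\Lambda_2=32L_2^3/\delta_1$ and $\delta_2=\delta_1/(4L_2)$. Give selector row $(a,e,l,j)$ the loss $\Lambda_2\rho(z-X_{a,e,l,j}(\xi))$.

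Let $\tilde f_i$ be the sum of the losses of the rows of sample $i$, with $R$ added when $i=1$. Zero rows have zero loss. None of these functions depends on the member of $\mathcal B$. Their total is

$$
\tilde F(x,\theta)\triangleq\sum_i\tilde f_i(B_ix,\theta)=G_2(\theta,x)+\Lambda_2\sum_{a,e,l,j}\rho\big(x_{a,e,l,j}-X_{a,e,l,j}(\xi)\big).
$$

Applying Lemma 4, then (7), (5) and Lemma 3, gives

$$
\|\nabla\tilde F(x,\theta)\|\le\delta_2\quad\Longrightarrow\quad|y_{e(k+1)}-p_{k+1}|<1/8. \tag{8}
$$

**Normalization.** For some $L_3=\mathrm{poly}$, every $\tilde f_i$ is $L_3$-tame, is at least $-L_3$ everywhere, and is at most $L_3$ at the origin. Therefore

$$f_i=\frac{\tilde f_i+L_3}{2L_3}$$

satisfies Assumption 3, and $\nabla\tilde F=2SL_3\nabla F$.

There is an absolute constant $C_1$ with $2SL_3/\delta_2\le(2^bSM)^{C_1}$. Choose

$$b=\Big\lfloor\frac{\log(1/\epsilon)}{2C_1}\Big\rfloor.$$

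If $C\ge2C_1$, then $(2^bSM)^{C_1}\le1/\epsilon$. By (8), every $\epsilon$-stationary point of $F$ then reveals $p_{k+1}$.

The array $\zeta$ has $n=\bar rmD\le(SM)^2$ bits. Taking $C$ large also ensures $b\ge C_0\log n$.

**Proof of (a).** Suppose that a protocol solves $\mathcal B$ with $Q$ bits across the cut. The two parties of Lemma 2 each simulate one side of the cut.

For both values of $e$, each party writes its string for $\zeta_{l,j,d}$ into the patch of row $(e,l,d)$ that its side holds. It does not matter which patch this is, because $\operatorname{IP}$ is symmetric. If $\zeta$ is legal, the resulting data set belongs to $\mathcal B$. The parties stop with an arbitrary answer if the simulation would exceed $Q$ bits.

The party that simulates the designated agent rounds $y_{e(k+1)}$ and announces the resulting key. This solves the composed hidden list problem with $Q+O(\log m)$ bits and error at most $1/3$. By Lemmas 1 and 2,

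$$\frac{Dkr}{100}=O\Big(\frac{Q+\log m}{b}+1\Big).$$

Since $\log m=O(b)$, equation (4) yields $Q=\Omega(SM\nu b)=\Omega(SM\nu\log(1/\epsilon))$.

**Proof of (b).** Under a sample partition, the owner of data row $(0,l,d)$ knows $\zeta_{l,j,d}$ for every $j$. Hence each word is known to the agent that holds its mark.

The agents merge their lists of words along a spanning tree and broadcast the result. This takes $O(\bar rm\log m)=O(\nu\log^2\nu)$ bits per link. All agents then know $U$ and $\Psi$.

They choose the same minimizer $\xi$ of $\Psi$, and set $u=U(\xi)$ and $x=X(\xi)$, with unused coordinates equal to zero. At this point both penalties have zero gradient. By (7) and Lemma 3(3), we get $\nabla_x\tilde F=0$ and

$$\nabla_\theta\tilde F=\nabla G_1=(\nabla\Psi,0)=0.\qquad\blacksquare$$

## 5 Extension to a Common Loss

The formulation in [1] has one loss $f$ for all samples. The lower bound persists in that setting, because the sample index can be stored in the data.

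**Theorem 2.** Suppose in addition that $M\ge4$ and $S\ge C\nu\log\nu$. Then, after adjusting the absolute constants, Theorem 1 holds with $f_1=\dots=f_S$.

**Proof:** Regroup the rows of Section 4.3 as follows.

- Row 1 of each sample is a selector row. Once these run out, use a zero row with loss $\Lambda_2\rho(z)$.
- Rows $2,\dots,M-2$ hold the data rows and padding. There is room because $S(M-3)\ge SM/4\ge2\bar rD$.

Give each sample the share $R/S$ of the common term. All differences $\tilde f_i-\tilde f_1$ are now poly-bounded, since $\rho$ is 1-Lipschitz and $X$ has entries in $[0,1]$.

Take an unused coordinate $x_0$. Choose the last two rows of sample $i$ so that $z_{M-1}=ix_0/S$ and $z_M=x_0$. Define

$$
\tilde f=\tilde f_1+\sum_{i=1}^S\chi(Sz_{M-1}-i)\,(\tilde f_i-\tilde f_1)+\frac{\Lambda_3}{S}\rho(z_M-1).
$$

Without the last term, the sum of $\tilde f$ over all samples is poly-tame. At $x_0=1$, that sum equals $\tilde F$ and has zero derivative in $x_0$.

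Apply Lemma 4 with $V\equiv1$ and $\delta=\delta_2$. It supplies $\Lambda_3=\mathrm{poly}$ such that (8) holds for the new objective with a threshold $1/\mathrm{poly}$. The normalization and the proofs of (a) and (b) are unchanged, with $x_0=1$ in (b). $\blacksquare$

## 6 Conclusion

For smooth non-convex learning over hybrid data, the worst-case cost of an accurate stationary point matches the cost of pooling the data. The match is within a constant factor under (2), and within a factor $\log J$ for tall dense data. Local updates and compression cannot change this, so a better guarantee needs coarser accuracy or more structure than smoothness.

Our losses were constructed for the proof, and we make no claim about standard network architectures. It remains open to remove the factor $\log J$ for dense data and to find the largest $\epsilon$ at which pooling is optimal.

## Appendix A: Proof of Lemma 1

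We use the Chernoff bound $\Pr[Y\ge a]\le2^{-a}$, valid when $Y$ is a sum of independent indicators and $a\ge6\,\mathbb EY$. Note that $2^{-r/8}\le m^{-16}$, and that $r<m$ for large $m$.

Call the slots with $l\le r$ *share slots*. The *slots of a key* $p$ are the $r$ share slots $(l,\pi_l(p))$.

**Choice of addresses.** We need two properties.

- **(H1)** The addresses of any two distinct keys differ for at least 14 indices $l$.
- **(H2)** For every set $T$ of at most $kr$ share slots, fewer than $rm$ keys have $r/8$ or more of their slots in $T$.

Choose all addresses independently and uniformly. Property (H1) fails with probability at most $P^22^rm^{-(r-13)}=o(1)$.

For a fixed $T$, a given key has on average at most $kr/m\le r/100$ slots in $T$. It has $r/8$ or more with probability at most $m^{-16}$. A union bound over $T$ and over sets of $rm$ keys shows that (H2) fails with probability at most $2^{rm}(Pm^{-16})^{rm}=o(1)$.

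Fix maps with both properties, and put $\eta=rm/P=r/m^3$.

**The input distribution.** Let $p_0=p_1=0$. Draw $p_2,\dots,p_{k+1}$ and the marks of all share slots independently and uniformly. The words of the share slots are uniform, since $m$ divides $D$. Define the *hints*

$$
c_s=(p_{s-1},p_{s+1},0)-\sum_{l=1}^r w_{l,\pi_l(p_s)}v_l\ \in\mathbb F_m^{14},\qquad s\in[k]. \tag{9}
$$

Put the mark of slot $(r+a,s)$ at the position given by the $a$th coordinate of $c_s$. Put the marks of all remaining slots at position 0.

Then $w(s,p_s)$ passes and decodes correctly. For $p\ne p_s$, the vector $\operatorname{dec}(w(s,p))$ is uniform, by (H1) and because any 14 of the vectors $v_l$ form a basis. Thus the array is illegal with probability at most $kPm^{-6}\le1/m$.

By averaging over the algorithm's randomness, it suffices to consider a deterministic algorithm with $q\le Dkr/100$ queries. We show that it outputs $p_{k+1}$ with probability $o(1)$. We give it all hints for free, so it queries only share slots.

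For $1\le\tau\le k+1$, let $\mathbb P_\tau$ be the distribution in which $c_\tau,\dots,c_k$ are replaced by independent uniform vectors. The true distribution is $\mathbb P=\mathbb P_{k+1}$. We will use two facts:

$$
\frac{d\mathbb P}{d\mathbb P_\tau}=\prod_{s=\tau}^k m^{14}\,\mathbf 1\{\text{(9) holds for }s\}, \tag{10}
$$

and, under $\mathbb P_\tau$, the run of the algorithm is independent of $(p_{\tau+1},\dots,p_{k+1})$.

**Few slots are opened.** Call a slot *open* once its mark has been found or at least $D/2$ of its bits have been queried. At most $2q/D\le kr/50$ slots are opened in the second way.

Under $\mathbb P_1$, a query to an unopened slot finds the mark with conditional probability at most $2/D$. The number of such finds is therefore dominated by a binomial variable of mean at most $kr/50$. By (10), under $\mathbb P$ this number reaches $kr/8$ with probability at most

$$m^{14k}\,2^{-kr/8}\le m^{-2k}.$$

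At this loss in probability, we may stop the algorithm as soon as $kr/4$ slots are open. We do so under every $\mathbb P_\tau$.

**Most slots of a key are private.** For $2\le s\le k$, call a slot of $p_s$ *private* if it is not a slot of any $p_{s'}$ with $s'\in[k]\setminus\{s\}$. Let $\mathcal G$ be the event that each of $p_2,\dots,p_k$ has more than $7r/8$ private slots.

Each $p_s$ is independent of the other keys. Applying (H2) to the union of their slots gives $\mathbb P(\mathcal G^c)\le k\eta$.

**Change of measure.** Call a key *exposed* once $r/2$ of its slots are open. For $2\le\tau\le k$, let $T_\tau$ be the first time at which one of $p_\tau,\dots,p_k$ is exposed. If this never happens, let $T_\tau$ be the end of the run.

Let $\mathcal V_\tau$ consist of all keys, all hints, and the queries and answers up to time $T_\tau$. We claim that

$$
\mathbb P(\mathcal E)\le2\,\mathbb P_\tau(\mathcal E)\qquad\text{for every event }\mathcal E\subseteq\mathcal G\text{ determined by }\mathcal V_\tau. \tag{11}
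$$

A query opens at most one slot. Hence, at time $T_\tau$, each of $p_\tau,\dots,p_k$ has at most $r/2$ open slots. On $\mathcal G$, each therefore has at least $3r/8$ slots that are both private and unopened. Call these slots *free*.

Work under $\mathbb P_\tau$, and condition on $\mathcal V_\tau$ and on all marks outside the free slots. The free slots enter none of the hints $c_1,\dots,c_{\tau-1}$. Their marks are therefore independent, and each is uniform on more than $D/2$ unqueried positions. In particular, each free word takes any given value with probability at most $2/m$.

Let $\hat\mu(a)=\mathbb E\exp(2\pi\mathrm i\,aw/m)$ for such a word $w$. Parseval's identity gives $\sum_a|\hat\mu(a)|^2\le2$. Since $\hat\mu(0)=1$, $|\hat\mu(a)|=|\hat\mu(-a)|$, and $m$ is odd, we obtain

$$|\hat\mu(a)|\le2^{-1/2}\qquad\text{for all }a\ne0.$$

Let $Y_s$ be the part of the sum in (9) that comes from the free slots of $p_s$. For nonzero $\lambda\in\mathbb F_m^{14}$, the polynomial $l\mapsto\langle\lambda,v_l\rangle$ has at most 13 roots. Every nontrivial Fourier coefficient of $Y_s$ therefore has modulus at most

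$$2^{-(3r/8-13)/2}\le m^{-15}.$$

By Fourier inversion, $Y_s$ takes each value with probability at most $m^{-14}(1+1/m)$. The variables $Y_\tau,\dots,Y_k$ use disjoint slots, so they are conditionally independent. The conditional expectation of (10) is thus at most $(1+1/m)^k\le2$. This proves (11).

**The list cannot be skipped.** For $2\le\tau<k$, let $\mathcal E_\tau$ be the event that $\mathcal G$ holds and some $p_s$ with $\tau<s\le k$ is exposed at time $T_\tau$.

Under $\mathbb P_\tau$, these keys are independent of the final set of open slots, which has size at most $kr/4$. By (H2), $\mathbb P_\tau(\mathcal E_\tau)\le k\eta$. Hence (11) gives $\mathbb P(\mathcal E_\tau)\le2k\eta$.

Let $\mathcal E_k$ be the event that $\mathcal G$ holds, $p_k$ is never exposed, and the output is $p_{k+1}$. This event is determined by $\mathcal V_k$. Under $\mathbb P_k$ the output is independent of $p_{k+1}$, so (11) gives $\mathbb P(\mathcal E_k)\le2/P$.

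Suppose that the output is $p_{k+1}$, that $\mathcal G$ holds, and that none of $\mathcal E_2,\dots,\mathcal E_k$ occurs. Then $p_k$ is exposed, so every $T_\tau$ is an exposure time. The key exposed at $T_\tau$ must be $p_\tau$. Thus all of $p_2,\dots,p_k$ are exposed.

Each of these keys then has at least $3r/8$ open private slots. This gives at least $3r(k-1)/8>kr/4$ open slots, a contradiction. The success probability is consequently at most

$$
\frac1m+m^{-2k}+k\eta+2k^2\eta+\frac2P=o(1).\qquad\blacksquare
$$

## Appendix B: Proof of Lemma 3

**Construction.** Fix a nondecreasing $C^2$ function $\sigma$ that equals 0 on $(-\infty,-\frac18]$, equals 1 on $[\frac18,\infty)$, and has $\sigma'\le10$. Put

$$
\omega_0(t)=1-\sigma(t-\tfrac12),\qquad \omega_k(t)=\sigma(t-k+\tfrac12),
$$

$$
\omega_s(t)=\sigma(t-s+\tfrac12)-\sigma(t-s-\tfrac12)\qquad(1\le s<k).
$$

These functions are nonnegative and sum to 1. For $s\ge1$, $\omega_s$ vanishes outside $I_s$.

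Choose an $O(1)$-tame function $h$ with $1\le h=O(k)$ and $0\le h'\le2$ everywhere, and with $h'=2$ on $[0,k+3]$. Let $\kappa=1/(100P)$ and $y=(y_0,y_1)$.

For a passing vector $w$, let $\gamma_{s,p,w}(t)\in\mathbb R^2$ have coordinate $e(s)$ equal to $p$. Its other coordinate is

$$\operatorname{prev}(w)+\big(\operatorname{next}(w)-\operatorname{prev}(w)\big)\,\sigma(t-s).$$

Write $u_e=(u_{e,l})_{l\in[\bar r]}$, and define

$$
H(\xi,u)=\omega_0(t)\chi(y)+\sum_{s=1}^k\omega_s(t)\sum_p\ \sum_{w\text{ passing}}\chi(u_{e(s)}-w)\,\chi\big(y-\gamma_{s,p,w}(t)\big),
$$

$$
G(\xi,u)=\rho(t-k-2)+h(t)\big(1-H(\xi,u)\big)+\kappa\,\rho(\|y\|).
$$

For each $s$, the terms with different $(p,w)$ have disjoint supports. Hence $0\le H\le1$, and $G$ is nonnegative and $m^{O(1)}$-tame. Also $G(0,0)=O(m)$.

**Properties 1 and 3.** Fix a legal $\zeta$, and let $\gamma_s=\gamma_{s,p_s,w(s,p_s)}$. The curves $\gamma_s$ and $\gamma_{s+1}$ agree on $[s+\frac18,s+\frac78]$. They therefore join into one $C^2$ curve $\gamma$, with $\gamma=\gamma_s$ on $I_s$ and $\|\gamma'\|\le10P$.

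This curve is zero for $t\le7/8$. For $t\ge k+1$ it is constant, with coordinate $e(k+1)$ equal to $p_{k+1}$.

If $\omega_s(t)\chi(y-\gamma_{s,p,w}(t))\ne0$, then $\xi\in\mathcal K_{s,p}$, so $U_{e(s)}(\xi)=w(s,p)$. At $u=U(\xi)$, the factor $\chi(u_{e(s)}-w)$ then equals $\mathbf 1\{w=w(s,p)\}$ and has zero gradient. This proves property 3.

Since $w(s,p)$ passes only for $p=p_s$, the same observation gives

$$
\Psi(\xi)=\rho(t-k-2)+h(t)\big(1-\chi(y-\gamma(t))\big)+\kappa\,\rho(\|y\|).
$$

This function is coercive, which proves property 1.

**Property 2.** Abbreviate $\chi=\chi(y-\gamma(t))$. Inside the support of the bump, put $a=\chi^{1/3}$. Then $\|\nabla\chi\|=48a^2\sqrt{1-a}$, so

$$
\tfrac14\le\chi\le\tfrac34\ \Longrightarrow\ \|\nabla\chi\|\ge5.
$$

Also, $\chi\le3/4$ implies $\|y-\gamma(t)\|\ge1/30$. For $t\le k+1$, we have $-1<\rho'(t-k-2)\le-0.7$. There are three cases.

*Case $t\le0$.* Here $\gamma=0$. If $\chi\ge3/4$, then $\partial_t\Psi\le-0.7+0.5=-0.2$. Otherwise, both terms involving $y$ are nondecreasing in $\|y\|$, and the radial derivative is at least $\kappa\rho'(1/30)\ge0.03\kappa>\delta_0$.

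*Case $0\le t\le k+1$.* If $1/4\le\chi\le3/4$, then $\|\nabla_y\Psi\|\ge5-\kappa$. Otherwise, differentiate along $(1,\gamma'(t))$, a vector of norm at most $11P$. The derivative of $\chi$ in this direction is zero. The derivative of $\Psi$ is therefore within $10P\kappa=0.1$ of

$$\rho'(t-k-2)+2(1-\chi).$$

It is at most $-0.1$ if $\chi>3/4$, and at least $0.4$ if $\chi<1/4$. In either event, $\|\nabla\Psi\|\ge1/(110P)>\delta_0$.

*Case $t\ge k+1$.* If $\|y-\gamma(t)\|\ge1/8$, then $\partial_t\Psi=\rho'(t-k-2)+h'(t)$. This is at least 1 for $t\le k+3$, and at least $0.7$ for $t\ge k+3$.

Thus $\|\nabla\Psi\|\le\delta_0$ forces $t\ge k+1$ and $\|y-\gamma(t)\|<1/8$. $\blacksquare$

## Appendix C: Proof of Lemma 4

Let $g_j=\rho'(u_j-V_j(v))$. Since $\nabla_uA_\Lambda=\nabla_uA+\Lambda g$, we have $\|g\|\le2L/\Lambda\le1/2$. The identity $u_j-V_j(v)=g_j/\sqrt{1-g_j^2}$ then gives $\|u-V(v)\|\le4L/\Lambda$.

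Let $T=[\,I,\ V'(v)^\top]$, so that $\|T\|\le2L$. The gradient of the penalty lies in the kernel of $T$. Hence $T\nabla A_\Lambda(v,u)=T\nabla A(v,u)$.

The gradient to be bounded is $T\nabla A(v,V(v))$. Its norm is at most

$$
2L\Big(\frac{\delta}{4L}+L\,\|u-V(v)\|\Big)\le\frac\delta2+\frac{8L^3}{\Lambda}\le\delta.\qquad\blacksquare
$$

## References

[1] S. Ge and T.-H. Chang, "Gradient and variable tracking with multiple local SGD for decentralized non-convex learning," arXiv:2302.01537, 2023.

[2] X. Zhang, W. Yin, M. Hong, and T. Chen, "Hybrid federated learning: Algorithms and implementation," arXiv:2012.12420, 2020.

[3] B. Ying, K. Yuan, and A. H. Sayed, "Supervised learning under distributed features," arXiv:1805.11384, 2018.

[4] Y. Liu et al., "A communication efficient collaborative learning framework for distributed features," arXiv:1912.11187, 2019.

[5] A. Beznosikov et al., "Exploring new frontiers in vertical federated learning: The role of saddle point reformulation," arXiv:2602.15996, 2026.

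[6] Z. Chen, L. Luo, and Z. Zhang, "Communication lower bounds for distributed convex optimization: Partition data on features," arXiv:1612.00599, 2016.

[7] S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[9] Y. Li, H. Lin, and D. P. Woodruff, "$\ell_p$-regression in the arbitrary partition model of communication," *COLT*, 2023.

[10] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[11] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," *STOC*, 2019.

[12] Y. Babichenko and A. Rubinstein, "Communication complexity of Nash equilibrium in potential games," *FOCS*, 2020.

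[13] D. Aldous, "Minimization algorithms and random walk on the $d$-cube," *Annals of Probability*, 1983.

[14] M. Göös and A. Rubinstein, "Near-optimal communication lower bounds for approximate Nash equilibria," *FOCS*, 2018.

[15] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM Journal on Optimization*, 1993.

[16] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," *COLT*, 2023.

[17] B. Chazelle, J. Kilian, R. Rubinfeld, and A. Tal, "The Bloomier filter: An efficient data structure for static support lookup tables," *SODA*, 2004.

[18] A. Razborov, "A new kind of tradeoffs in propositional proof complexity," *Journal of the ACM*, 2016.

[19] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi, "Query-to-communication lifting using low-discrepancy gadgets," *SIAM Journal on Computing*, 2021.

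[20] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM Journal on Optimization*, 2013.
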